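\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prl}{\mathrm{prl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diag}{diag}

\title{An Elementary Proof of the Duality Gap Theorem\\
for Standard and Parallel Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum norm training of a deep network is a non-convex problem with a natural
convex dual. Wang, Ergen and Pilanci showed that the two optimal values can
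differ for standard networks of depth at least three, and that they agree for
parallel linear or ReLU networks with enough branches. In this paper, we give a
short, self-contained proof of their theorem. The existence of a gap follows
from a $2\times2$ determinant, and its exact size for arbitrary data from one QR
factorization per layer. For parallel networks, we take the best-fitting network
whose cost is at most the dual value. If its residual were non-zero, exchanging
one branch would improve the fit. The proofs use no measures, bi-dual problems,
semi-infinite duality or majorization. As a by-product, we extend the
determinant argument to standard ReLU networks and obtain a duality gap at every
depth $L\ge3$, a case that Wang, Ergen and Pilanci left open.
\end{abstract}

\section{Introduction}

A convex dual gives a lower bound on the optimal value of a training problem,
and when the bound is tight it certifies global optimality. For sufficiently
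wide two-layer networks with weight decay, it is tight \citep{PE20,EP21}. For
deeper networks the architecture matters. \citet{ZSS19} showed that adding
parallel branches reduces the duality gap. \citet{WEP23} then proved that
standard linear networks of depth $L\ge3$ can have a positive gap, while
parallel networks of any depth have none, provided that there are enough
branches and the weights are penalized by $L$-th powers of their norms.

The first half of their theorem rests on the relation between weight decay and
the Schatten-$2/L$ quasi-norm, which also appears in \citet{SLC16} and
\citet{DKS21}. \citet{WEP23} derive it by induction on the depth, using
majorization and Karamata's inequality, and they remove the data matrix with the
min-max principle for singular values. Shorter derivations start from
H\"older's inequality for Schatten quasi-norms, as in \citet{KP26}, but that
inequality already contains the required lower bound. Another route is to prove
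first that minimizers are balanced; see \citet{LM25} for this property.

For the second half, \citet{WEP23} dualize a second time to reach a problem over
vector measures. They invoke strong duality for this semi-infinite pair, and
return to a finite network by extending the Carath\'eodory theorem for measures
of \citet{RSSZ07}. Recent work follows the same scheme \citep{UAKYZ26}. The
shortest alternative we know goes through \citet[Proposition~11]{HV15}. They
show that the optimal cost with an unrestricted number of branches is a convex
homogeneous function of the output, attained with no more branches than the
output has entries. One can then identify the polar of this function and apply
a separation theorem.

\subsection{Contributions}
We reprove the main theorem of \citet{WEP23}, including the exact optimal values
and the bound on the number of branches.
\begin{itemize}
\item For standard linear networks, \textbf{a determinant exhibits the gap}. To
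compute the gap for all data, we make the layers triangular. Each singular value
is then a product of $L$ diagonal entries, and a scalar inequality finishes the
proof. We also correct the criterion for a zero gap.
\item For parallel networks, \textbf{one exchange of branches proves strong
duality}, for both activations. The argument compares a finite network directly
with the dual value. It needs no problem of unrestricted width and quotes no
theorem of convex analysis.
\item For standard ReLU networks, we \textbf{compute a positive gap} for every
$L\ge3$ and all hidden widths at least two. This result is not needed for the
main theorem.
\end{itemize}
Table~\ref{tab} compares the proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{lp{5.3cm}p{4.6cm}}
\toprule
& \textbf{\citet{WEP23}} & \textbf{this paper}\\
\midrule
standard linear, existence of a gap & from the exact values & a determinant\\
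standard linear, exact values & induction, majorization, Karamata, min-max
principle, trace inequality & QR factorization, scalar H\"older\\
parallel, zero gap & bi-dual over measures, semi-infinite duality,
Carath\'eodory for measures & a nearest point and one linear dependence\\
standard ReLU, existence of a gap & open & an area inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proof and of the present one.}\label{tab}
\end{table}

\subsection{Notations}
The data matrix is $X\in\R^{N\times d}$ and the label matrix is
$Y\in\R^{N\times K}$. We write $[n]=\{1,\dots,n\}$,
$\ip{A}{B}=\tr(A^TB)$, and $X^\dagger$ for the pseudo-inverse. Vectors carry the
Euclidean norm $\|\cdot\|$. For a matrix $A$ with singular values $\sigma_i$, we
put $\|A\|_{S_p}=(\sum_i\sigma_i^p)^{1/p}$ and $\|A\|_*=\|A\|_{S_1}$. An
infeasible minimization problem has value $+\infty$.

\subsection{Motivations and Background}
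The theorem compares two numbers, each defined by finitely many real variables.
Its original proof passes through infinite-width networks and through spectral
inequalities for non-convex quasi-norms. This suggests the following question.
\begin{center}
\emph{Can both halves be proved directly on the weights of a finite network?}
\end{center}
Our answer uses classical devices. Triangularizing all factors of a product by
orthogonal changes of basis is the idea behind the periodic Schur decomposition
\citep{BGV92}. Choosing a nearest point and exchanging one vertex is the method
of \citet{W76}, and of the proof of the colorful Carath\'eodory theorem by
\citet{B82}. Within the exchange, adding a branch is a step of the method of
\citet{FW56}, applied to neural networks by \citet{B17}. Removing a branch is
the elimination step in the textbook proof of Carath\'eodory's theorem. The
resulting count of $KN$ branches is that of \citet{HV15}, who also use linear
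dependence to remove a branch. Our contribution is the short proof assembled
from these devices, together with the ReLU example.

\subsection{Organization}
Section~\ref{sec:arch} defines the primal and dual problems and states the main
theorem. Section~\ref{sec:lin} treats linear networks and
Section~\ref{sec:relu} treats ReLU networks. Proofs not given in the text are in
the appendices.

\section{Standard neural networks vs parallel architectures}\label{sec:arch}

Let $L\ge2$, and let $\phi(z)=z$ or $\phi(z)=\max\{z,0\}$, applied entrywise. A
\emph{standard network} has weights $\theta=(W_1,\dots,W_L)$, where
$W_l\in\R^{m_{l-1}\times m_l}$, $m_0=d$ and $m_L=K$. Its output is
\[
f_\theta(X)=A_{L-1}W_L,\qquad A_l=\phi(A_{l-1}W_l)\ \ (l\in[L-1]),\qquad A_0=X.
\]
A \emph{branch} is a standard network with $m_{L-1}=1$. A \emph{parallel
network} is a sum of $m$ branches $\theta_j=(W_{1,j},\dots,W_{L,j})$ with common
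widths $m_1,\dots,m_{L-2}$.

We use the primal problems of \citet{WEP23}.\footnote{Their display of
\eqref{eq:P} has upper summation limit $K$; we sum over all rows of $W_L$, as
their rescaling requires. For parallel ReLU networks they first print the
last-layer penalty as $\|W_L\|_F^L$. Their strong duality theorem is stated for
the rescaled problem \eqref{eq:atomic} below, which corresponds to the
branchwise penalty \eqref{eq:Pprl} that they use in the linear case.}
For a standard network, they fix a scale $t>0$ for the first $L-2$ layers and
consider
\begin{equation}\label{eq:P}
\begin{aligned}
P(t)=\min_\theta\ &\sum_{j=1}^{m_{L-1}}\|w_{L,j}^{\mathrm{row}}\|\\
\text{s.t. }&f_\theta(X)=Y,\quad \|W_l\|_F\le t\ \ (l\in[L-2]),\quad
\|w_{L-1,j}^{\mathrm{col}}\|\le1\ \ (j\in[m_{L-1}]).
\end{aligned}
\end{equation}
Here $w_{L,j}^{\mathrm{row}}$ is the $j$-th row of $W_L$ and
$w_{L-1,j}^{\mathrm{col}}$ is the $j$-th column of $W_{L-1}$. For a parallel
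network the problem is
\begin{equation}\label{eq:Pprl}
P^\prl=\min_{\theta_1,\dots,\theta_m}\ \frac12\sum_{j=1}^m\sum_{l=1}^L
\|W_{l,j}\|_F^L\quad\text{s.t. }\sum_{j=1}^mf_{\theta_j}(X)=Y.
\end{equation}

Let $\cB\subset\R^{N\times K}$ be the set of outputs of branches with
$\|W_l\|_F\le1$ for all $l\in[L]$. It is compact, and $0\in\cB=-\cB$. Define
\[
h(\Lambda)=\max_{B\in\cB}\ip{\Lambda}{B},\qquad
\Delta=\sup\{\ip{\Lambda}{Y}:h(\Lambda)\le1\}\in[0,\infty].
\]
Maximizing over the last layer first shows that $h(\Lambda)$ is the largest
value of $\|\Lambda^TA_{L-1}\|$ over these branches. The dual problems of
\citet{WEP23} maximize $\ip{\Lambda}{Y}$ subject to $t^{L-2}h(\Lambda)\le1$ in
the standard case, and subject to $h(\Lambda)\le L/2$ in the parallel case.
Their values are therefore
\[
D(t)=t^{-(L-2)}\Delta,\qquad D^\prl=\tfrac L2\Delta.
\]

\begin{theorem}[main result; \citealp{WEP23}]\label{thm:main}
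For every $L\ge3$, there are data and an $L$-layer standard linear network with
$D(t)<P(t)<\infty$ for all $t>0$. For all data, every $L$-layer parallel network
with linear or ReLU activation and $m\ge KN$ branches satisfies $P^\prl=D^\prl$.
\end{theorem}

The bound in \citet{WEP23} is $KN+1$ branches. As in their proof, we begin by
recording the usual rescalings and weak duality.

\begin{proposition}\label{prop:scale}
The following statements hold for both activations.
\begin{enumerate}
\item[(a)] $P(t)=t^{-(L-2)}P(1)$. A feasible point of $P(1)$ with objective
value $s$ can be rescaled to a network with the same output and
$\prod_l\|W_l\|_F\le s$.
\item[(b)] The parallel problem is equivalent to
\begin{equation}\label{eq:atomic}
P^\prl=\min\ \frac L2\sum_{j=1}^mc_j\quad\text{s.t. }
\sum_{j=1}^mc_jB_j=Y,\quad c_j\ge0,\quad B_j\in\cB.
\end{equation}
\item[(c)] If $Y=\sum_jc_jB_j$ is a finite sum with $c_j\ge0$ and $B_j\in\cB$,
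then $\Delta\le\sum_jc_j$. In particular, $D^\prl\le P^\prl$.
\end{enumerate}
\end{proposition}

\section{Deep linear networks}\label{sec:lin}

In this section $\phi(z)=z$. Then
\begin{equation}\label{eq:Blin}
\cB=\{Xab^T:\|a\|\le1,\ \|b\|\le1\}.
\end{equation}
Indeed, $a=W_1\cdots W_{L-1}$ has norm at most one. Conversely, any such $a$ is
obtained by using only the first neuron of each hidden layer.

\subsection{Standard deep linear networks}\label{sec:stdlin}

Take $X=Y=I_2$ and all widths equal to two, so that \eqref{eq:P} is feasible.
Every $2\times2$ matrix satisfies $|\det W|\le\frac12\|W\|_F^2$. By
Proposition~\ref{prop:scale}(a), a feasible point of $P(1)$ with value $s$ gives
\[
1=\prod_{l=1}^L|\det W_l|\le2^{-L}s^2 .
\]
Hence $P(1)\ge2^{L/2}$. On the other hand, $Y=e_1e_1^T+e_2e_2^T$ is a sum of two
elements of $\cB$, so $D(1)\le2$ by Proposition~\ref{prop:scale}(c). Since
$2^{L/2}>2$ for $L\ge3$, the first half of Theorem~\ref{thm:main} follows.

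We next compute the gap for arbitrary data. For the rest of this section, assume
that $Y\ne0$ and that $XW=Y$ is solvable, that is, $Y=XX^\dagger Y$. Fix a
compact singular value decomposition
\[
X^\dagger Y=U\Sigma V^T,\qquad\Sigma=\diag(\sigma_1,\dots,\sigma_r),\qquad
\sigma_i>0,\qquad r=\rank(X^\dagger Y)=\rank Y .
\]
The determinant splits the product of all singular values across the layers.
The next proposition splits each singular value separately.

\begin{proposition}\label{prop:qr}
If $XW_1\cdots W_L=Y$, then $\Sigma=R_1\cdots R_L$ for some upper triangular
matrices $R_l\in\R^{r\times r}$ with $\|R_l\|_F\le\|W_l\|_F$. Consequently,
$\|X^\dagger Y\|_{S_{2/L}}\le\prod_l\|W_l\|_F$.
\end{proposition}

This gives the formulas of \citet[Theorems 2 and 3]{WEP23}.

\begin{theorem}\label{thm:lin}
Let $L\ge3$ and $m_l\ge r$ for $l\in[L-1]$. Then
\[
P(t)=t^{-(L-2)}\|X^\dagger Y\|_{S_{2/L}},\qquad
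D(t)=t^{-(L-2)}\|X^\dagger Y\|_*,
\]
and $P(t)>D(t)$ if and only if $r\ge2$. The minimum of
$\frac12\sum_l\|W_l\|_F^2$ subject to $f_\theta(X)=Y$ equals
$\frac L2\|X^\dagger Y\|_{S_{2/L}}^{2/L}$. It is attained at
$W_l=U_{l-1}\Sigma^{1/L}U_l^T$, where $U_0=U$, $U_L=V$, and the other
$U_l\in\R^{m_l\times r}$ are any matrices with orthonormal columns.
\end{theorem}

Theorem 3 of \citet{WEP23} states that the gap vanishes exactly when the
singular values of $X^\dagger Y$ are equal. The example $X=Y=I_2$ shows that
this condition must be replaced by $r=1$. Their formulas and their main theorem
are unaffected.

The weight decay problem is recovered by minimizing $\frac{L-2}2t^2+P(t)$ over
$t$. The gap survives this step, because
$\min_{t>0}\bigl(\frac{L-2}2t^2+t^{-(L-2)}a\bigr)=\frac L2a^{2/L}$ is strictly
increasing in $a>0$.

\subsection{Parallel deep linear networks}

A parallel network can give each singular value its own branch. This closes the
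gap with only $r$ branches.

\begin{theorem}\label{thm:prllin}
If $m\ge r$, then $P^\prl=D^\prl=\frac L2\|X^\dagger Y\|_*$.
\end{theorem}

\section{Neural networks with ReLU activation}\label{sec:relu}

\subsection{Standard deep ReLU networks}

\citet{WEP23} treat three-layer ReLU networks with rank-one data and scalar
output, and leave open whether a standard ReLU network can have a gap. In
related work, \citet[Proposition~9.5]{OP26} show that the weight decay cost of
deep ReLU networks has a non-convex unit ball, on input domains with non-empty
interior. We show that two samples suffice for a gap. The argument is that of
Section~\ref{sec:stdlin}, with the determinant replaced by the area spanned by
the two samples.

\begin{theorem}\label{thm:stdrelu}
Let $\phi$ be the ReLU, $X=Y=I_2$, $L\ge3$, and $m_l\ge2$ for $l\in[L-1]$. Then
$P(t)=2^{L/2}\,t^{-(L-2)}$ and $D(t)=2\,t^{-(L-2)}$.
\end{theorem}

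\subsection{Parallel deep ReLU networks}

For ReLU branches we have no description of $\cB$ as simple as \eqref{eq:Blin},
but compactness is enough. We regard the dual value as a budget and take the
network within this budget whose output is nearest to $Y$. If the residual is
non-zero, the definition of $\Delta$ supplies a new branch that reduces it, and
a linear dependence makes room for that branch. The full proof is in
Appendix~\ref{app:exchange}.

\begin{theorem}\label{thm:prl}
Let $\phi$ be the ReLU or the linear activation, let $X$ and $Y$ be arbitrary,
and let $m\ge KN$. Then $P^\prl=D^\prl$. When this value is finite, both optima
are attained.
\end{theorem}

This is the second half of Theorem~\ref{thm:main}.

\section{Conclusion}

After rescaling, the theorem of \citet{WEP23} follows from a determinant and one
exchange of branches. Its exact formulas follow from QR factorization, and the
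determinant argument extends to ReLU networks. The exchange argument does not
give an efficient algorithm, since evaluating $h$ requires optimizing a deep
branch. We have also not determined the size of the gap of standard ReLU
networks for general data.

\appendix

\section{Rescaling and weak duality}

\subsection{Proof of Proposition~\ref{prop:scale}}
Both activations satisfy $\phi(cz)=c\,\phi(z)$ for $c\ge0$.

(a) Divide the first $L-2$ layers by $t$ and multiply $W_L$ by $t^{L-2}$. This
maps the feasible set of $P(t)$ bijectively onto that of $P(1)$, and multiplies
the objective by $t^{L-2}$. Now take a feasible point of $P(1)$ and let
$s_j=\|w_{L,j}^{\mathrm{row}}\|$. Multiply column $j$ of $W_{L-1}$ by
$\sqrt{s_j}$ and, if $s_j\neq0$, divide row $j$ of $W_L$ by $\sqrt{s_j}$. The
output is unchanged. The last two layers now have norm at most $\sqrt s$, and
the others have norm at most one.

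(b) A branch with $\prod_l\|W_l\|_F=c$ has output $cB$ for some $B\in\cB$. Its
cost $\frac12\sum_l\|W_l\|_F^L$ is at least $\frac L2c$ by the AM--GM
inequality. Conversely, take weights of norm at most one that produce $B\in\cB$,
and multiply each by $c^{1/L}$. The new branch has output $cB$ and cost at most
$\frac L2c$.

(c) If $h(\Lambda)\le1$, then
$\ip{\Lambda}{Y}=\sum_jc_j\ip{\Lambda}{B_j}\le\sum_jc_j$. \qed

\section{Proofs of main results for linear networks}

Put $G=(X^\dagger)^TU$. The columns of $U$ lie in the range of $X^\dagger$, and
$X^\dagger X$ is the orthogonal projection onto this range. Hence
\begin{equation}\label{eq:G}
G^TX=U^T,\qquad G^TY=\Sigma V^T.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:qr}}
By \eqref{eq:G}, we have $U^TW_1\cdots W_LV=\Sigma$. In particular, every width
is at least $r$. Starting from $Q_L=V$, take thin QR factorizations
\[
W_lQ_l=Q_{l-1}R_l\qquad(l=L,L-1,\dots,2),
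\]
where $Q_{l-1}$ has $r$ orthonormal columns and $R_l$ is upper triangular. Put
$Q_0=U$ and $R_1=U^TW_1Q_1$. Then $R_1\cdots R_L=\Sigma$, so
$R_1=\Sigma(R_2\cdots R_L)^{-1}$ is upper triangular as well. For every $l$ we
have $R_l=Q_{l-1}^TW_lQ_l$, and hence $\|R_l\|_F\le\|W_l\|_F$.

Diagonals of upper triangular matrices multiply, so
$\sigma_i=\prod_l(R_l)_{ii}$. H\"older's inequality for finite sums gives
\[
\sum_{i=1}^r\sigma_i^{2/L}=\sum_{i=1}^r\prod_{l=1}^L|(R_l)_{ii}|^{2/L}
\le\prod_{l=1}^L\Bigl(\sum_{i=1}^r(R_l)_{ii}^2\Bigr)^{1/L}
\le\prod_{l=1}^L\|W_l\|_F^{2/L}.
\]
Raise both sides to the power $L/2$. \qed

\subsection{Proof of Theorems~\ref{thm:lin} and~\ref{thm:prllin}}
\emph{The dual value and the parallel problem.}
Let $u_i$ and $v_i$ be the columns of $U$ and $V$. Then
\begin{equation}\label{eq:svd}
Y=\sum_{i=1}^r\sigma_i\,Xu_iv_i^T,\qquad Xu_iv_i^T\in\cB,
\end{equation}
so $\Delta\le\sum_i\sigma_i$ by Proposition~\ref{prop:scale}(c). For
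$\Lambda=GV^T$, equation \eqref{eq:G} gives $\ip{\Lambda}{Y}=\sum_i\sigma_i$ and
$\ip{\Lambda}{Xab^T}=b^TVU^Ta\le\|a\|\|b\|$. Thus $h(\Lambda)\le1$ by
\eqref{eq:Blin}, and $\Delta=\|X^\dagger Y\|_*$. If $m\ge r$, then
\eqref{eq:svd}, padded with zero terms, is feasible for \eqref{eq:atomic} and
has cost $\frac L2\Delta=D^\prl$. This proves Theorem~\ref{thm:prllin} and the
formula for $D(t)$.

\emph{The primal value.}
Let $S=\sum_i\sigma_i^{2/L}$. Propositions~\ref{prop:scale}(a)
and~\ref{prop:qr} give $P(1)\ge S^{L/2}$. For the reverse inequality, let
$U_0=U$, and for $l\in[L-1]$ let $U_l$ consist of the first $r$ columns of
$I_{m_l}$. The weights
\begin{equation}\label{eq:opt}
\begin{gathered}
W_l=S^{-1/2}\,U_{l-1}\Sigma^{1/L}U_l^T\quad(l\in[L-2]),\\
W_{L-1}=U_{L-2}U_{L-1}^T,\qquad W_L=S^{(L-2)/2}\,U_{L-1}\Sigma^{2/L}V^T
\end{gathered}
\end{equation}
have product $U\Sigma V^T$ and are feasible for $P(1)$. Their objective value is
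$S^{(L-2)/2}\cdot S=S^{L/2}$.

\emph{The gap.}
The numbers $p_i=\sigma_i^{2/L}/S$ are positive and sum to one, and
$D(t)/P(t)=\sum_ip_i^{L/2}$. Since $L/2>1$, this ratio is one if $r=1$ and is
less than one if $r\ge2$.

\emph{Weight decay.}
By AM--GM and Proposition~\ref{prop:qr}, every interpolating network satisfies
$\frac12\sum_l\|W_l\|_F^2\ge\frac L2\prod_l\|W_l\|_F^{2/L}\ge\frac L2S$. The
matrices $U_{l-1}\Sigma^{1/L}U_l^T$ in Theorem~\ref{thm:lin} have product
$X^\dagger Y$, and each has squared norm $S$. They therefore attain the bound.
\qed

\section{Proofs of main results for ReLU networks}

\subsection{Proof of Theorem~\ref{thm:stdrelu}}
For a matrix $A$ with two rows, let $\area(A)=\sqrt{\det(AA^T)}$ be the area of
the parallelogram that they span. If the rows are $u+z$ and $u-z$, then
$\area(A)\le2\|u\|\|z\|$, with equality when $u\perp z$.

\begin{lemma}\label{lem:area}
Let $A$ have two rows and non-negative entries, and let $\psi$ be the identity
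or the ReLU. Then $\area(\psi(AW))\le\frac12\|W\|_F^2\area(A)$ for every $W$.
\end{lemma}

\begin{proof}
If $\area(A)=0$, then one row of $A$ is a non-negative multiple of the other.
The same holds for $\psi(AW)$, so both sides vanish. Otherwise we may assume
that the rows have unit length, since scaling a row by $c>0$ multiplies both
sides by $c$. Write the rows as $u\pm z$. Then $u\perp z$, and
$0<\|z\|\le\|u\|$ because the rows are distinct and have a non-negative inner
product.

Write the rows of $\psi(AW)$ as $u'\pm z'$. Since $\psi$ is $1$-Lipschitz and
$\psi(0)=0$,
\[
\|z'\|^2\le\|zW\|^2,\qquad\|u'\|^2+\|z'\|^2\le\|uW\|^2+\|zW\|^2 .
\]
Add these inequalities with the non-negative weights $\|z\|^{-2}-\|u\|^{-2}$ and
$\|u\|^{-2}$. This gives the middle step of
\[
\frac{2\|u'\|\|z'\|}{\|u\|\|z\|}
\le\frac{\|u'\|^2}{\|u\|^2}+\frac{\|z'\|^2}{\|z\|^2}
\le\frac{\|uW\|^2}{\|u\|^2}+\frac{\|zW\|^2}{\|z\|^2}\le\|W\|_F^2 ,
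\]
where the last step uses $u\perp z$. The lemma follows, because
$\area(\psi(AW))\le2\|u'\|\|z'\|$ and $\area(A)=2\|u\|\|z\|$.
\end{proof}

Take a feasible point of $P(1)$ with value $s$, and rescale it by
Proposition~\ref{prop:scale}(a). The matrices $A_0=I_2,A_1,\dots,A_{L-1}$ are
non-negative, so Lemma~\ref{lem:area} applies to every layer. It gives
$1=\area(Y)\le2^{-L}s^2$, so $P(1)\ge2^{L/2}$. With $U=\Sigma=V=I_2$, the
weights \eqref{eq:opt} are non-negative. They are thus feasible for the ReLU
network too, and they attain $2^{L/2}$.

A branch that uses one neuron per layer can output $e_1e_1^T$ or $e_2e_2^T$, so
$\Delta\le2$. In a branch with weights of norm at most one, we have
$\|A_{L-1}\|_F\le\dots\le\|A_1\|_F\le\|W_1\|_F\le1$. Thus $h(I_2)\le1$, and
$\Delta\ge\ip{I_2}{Y}=2$. Both $P(t)$ and $D(t)$ scale as $t^{-(L-2)}$, which
completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:prl}}\label{app:exchange}
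By Proposition~\ref{prop:scale}(c), we have $D^\prl\le P^\prl$, so we may assume
that $\Delta<\infty$. By \eqref{eq:atomic}, equality and primal attainment
follow once we show that $Y$ belongs to the non-empty compact set
\[
\cC=\Bigl\{\sum_{j=1}^mc_jB_j:\ B_j\in\cB,\ c_j\ge0,\
\sum_{j=1}^mc_j\le\Delta\Bigr\}.
\]
Let $Z$ be a point of $\cC$ nearest to $Y$, and suppose that the residual
$E=Y-Z$ is non-zero.

\emph{Add a branch.}
For every $\eta>0$, the matrix $\Lambda=E/(h(E)+\eta)$ satisfies
$h(\Lambda)\le1$. Letting $\eta\to0$ gives $\ip{E}{Y}\le\Delta\,h(E)$. Choose
$B\in\cB$ with $\ip{E}{B}=h(E)$. Then
\[
\ip{E}{\Delta B-Z}\ge\ip{E}{Y-Z}=\|E\|_F^2>0 .
\]
So for small $\varepsilon\in(0,1)$, the point
$Z'=(1-\varepsilon)Z+\varepsilon\Delta B$ is strictly nearer to $Y$ than $Z$ is.
It has the form $Z'=\sum_{j=1}^{m+1}c_jB_j$ with $B_j\in\cB$, $c_j\ge0$ and
$\sum_jc_j\le\Delta$.

\emph{Remove a branch.}
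Since $m+1>KN$, there is a non-trivial relation $\sum_ja_jB_j=0$. Choose its
sign so that $\sum_ja_j\ge0$. Then some $a_j$ is positive, and we put
$\tau=\min\{c_j/a_j:a_j>0\}$. The coefficients $c_j-\tau a_j$ still represent
$Z'$. They are non-negative, their sum is at most $\Delta$, and one of them is
zero. Hence $Z'\in\cC$, which contradicts the choice of $Z$. Therefore
$Y\in\cC$.

For dual attainment, note that $Y$ now lies in the span of $\cB$. Projecting
$\Lambda$ orthogonally onto this span changes neither $\ip{\Lambda}{Y}$ nor
$h(\Lambda)$. On the span, $h$ is a norm because $\cB=-\cB$, so the supremum
defining $\Delta$ can be taken over a compact set. \qed

\end{document}
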